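# Lower Bounds for the Sequential Truncated QP Method with Conjugate Gradient and Gauss-Seidel Inner Iterations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Quadratic subproblems in large-scale optimization are seldom solved exactly. The usual practice is to run an inner iteration, such as the conjugate gradient (CG) method or an SOR method, until a residual is small. Early examples are the methods of Dembo and Steihaug [3] and Dembo and Tulowitzki [4]. Yabe, Yamaki and Takahashi [13] proposed a sequential truncated QP (STQP) method whose stopping test compares the residuals with the length of the search direction $d^k$. For small fixed tolerances they proved that $\sum\|d^k\|^2<\infty$, and observed that accumulation points are optimal when the problem is convex.

For convex problems one would like a rate as well. With no constraints, a constant matrix and exact subproblem solutions, the error after $N$ iterations is $O(\|x^1-x^*\|^2/N)$, uniformly in the dimension. Schmidt, Le Roux and Bach [9] showed that this order survives summable errors. Lee and Wright [8] obtained $O(1/N)$ for a fixed relative accuracy, but their constant involves the size of the initial level set in place of the initial distance.

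Worst-case relative errors have been studied by de Klerk, Glineur and Taylor [2], Vernimmen and Glineur [12], and Vasin and Gasnikov [11]. There an adversary chooses the errors. Lower bounds of that kind do not apply to a particular inner iteration, whose error is a fixed function of the gradient. In numerical linear algebra, a truncated inner iteration is viewed as a variable preconditioner (Golub and Ye [5]), and Knyazev and Lashuk [7] showed that variable preconditioning can slow an outer CG iteration to the speed of steepest descent.

In this paper, we show that the standard inner iterations themselves destroy the uniform $O(1/N)$ bound. We take a constant matrix with a repeated diagonal block, start each inner iteration at zero, and use the stopping test, line search and parameter range of [13]. Let $M_1\le M_2$ be the extreme eigenvalues of the matrix, $\varepsilon$ the tolerance, and $\nu$ the Armijo parameter.

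* With truncated CG, the bound holds **if and only if** $\varepsilon=0$ or $\varepsilon\ge(M_2-M_1)/2$. Thus CG must either be run to the end or never take a second step. Otherwise the worst-case error is at least $cN^{-p_0}$ with $p_0<1$. This happens in dimension $O(\log N)$, however small the curvature of the objective is (Theorems 2 and 4).
* In the latter case, if the curvature may exceed a certain constant, the worst-case exponent has exact order $\nu$ as $\nu\to0$ (Theorems 1 and 3). In particular, no power smaller than 2 gives a uniform bound on the sum in [13] for all $\nu$, even on convex problems.
* Both lower bounds hold for a general class of inner solvers. It includes Gauss-Seidel whenever $\varepsilon$ is positive and below the norm of the strictly upper triangular part of the matrix.

The objective function and the dimension in our examples depend on $N$. To our knowledge, these are the first lower bounds of this kind for truncated CG or Gauss-Seidel with a constant matrix.

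Since we seek lower bounds, it is enough to treat the unconstrained case of the problem in [13]:

(NLP)
$$\text{minimize}\quad f(x),\qquad x\in R^n,\qquad f:R^n\to R\ \text{ convex}.$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\|x\|_A^2=\langle x,Ax\rangle$. The symbols $\prec$ and $\preceq$ denote the usual order of symmetric matrices. Positive constants $c$ and $C$ may change from line to line, and never depend on $N$ or $n$.

## 2 Sequential Truncated QP Method with an Inner Solver

Let $A$ be an $s\times s$ symmetric positive definite matrix with extreme eigenvalues $M_1\le M_2$, and let $B=\mathrm{diag}(A,\dots,A)$ have $q$ blocks. We write a vector of $R^n$, $n=sq$, as the $s\times q$ matrix whose columns are its blocks. Then $Bx$ becomes $Ax$, and $\langle x,y\rangle=\mathrm{tr}(x^Ty)$. For the gradient $V=\nabla f(x^k)$ we have:

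(QP subproblem)
$$\text{minimize}\quad \tfrac12\langle d,Ad\rangle+\langle V,d\rangle .$$

The relaxed optimality conditions of [13] reduce to
$$\|Ad+V\|\le\varepsilon\|d\|. \tag{1}$$

An *inner solver* is a rule which, for every $q$ and every $V\ne0$, returns a direction satisfying (1) of the form
$$d(V)=-H(VV^T)\,V. \tag{2}$$
Here $H(\cdot)$ takes $s\times s$ matrix values and is unchanged when its argument is multiplied by a positive number. No continuity is assumed.

CG, started at zero and stopped at the first iterate satisfying (1), has the form (2), because its coefficients and its stopping index depend only on the ratios of the numbers $\mathrm{tr}(A^mVV^T)$. For $\varepsilon>0$, Gauss-Seidel with the same start and test also has this form. Its sweeps act on each column separately, and the test depends only on $VV^T$.

We distinguish two kinds of solvers, which need not exhaust all cases.

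* A solver is *fixed* if there is one symmetric positive definite matrix $\bar H$ such that $d(V)$ is always a positive multiple of $-\bar HV$.
* A solver is *adaptive* if there are $Q',Q''\succ0$ such that $H(Q')$ is nonsingular and $H(Q'')$ is not a multiple of $H(Q')$.

(STQP method)

Step 0. Choose $x^1$, an inner solver, $0<\nu<1/2$ and $0<\tau<1$. Put $k=1$.

Step 1. If $\nabla f(x^k)=0$, stop, and regard all later iterates as equal to $x^k$.

Step 2. Compute $d^k=d(\nabla f(x^k))$.

Step 3. Let $\alpha_k$ be the first number $\alpha$ among $1,\tau,\tau^2,\dots$ for which
$$f(x^k+\alpha d^k)\le f(x^k)-\nu\alpha\|d^k\|_A^2. \tag{3}$$

Step 4. Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one and return to Step 1.

## 3 Worst-Case Convergence

We work under the following assumptions.

(A1) $f$ is convex and $C^2$, its level sets are compact, and $\nabla^2f\preceq LI$.

(A2) $\|x^1-x^*\|\le1$ for some minimizer $x^*$.

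(A3) $\sigma:=\varepsilon/M_1<\frac12-\nu$.

These imply the assumptions of the convergence theorem in [13], with $B_k=B$. For a given solver and given $L,\nu,\tau$, define
$$E(N)=\sup\,\{f(x^N)-f(x^*)\},$$
where the supremum is over all $q$, $f$ and $x^1$ satisfying (A1) and (A2). This quantity is nonincreasing in $N$ and nondecreasing in $L$.

Replacing $f$ by $D^{-2}f(D\,\cdot)$ and $x^1$ by $x^1/D$ preserves (A1) and divides all iterates by $D$. In the examples it is therefore enough to bound $\|x^1-x^*\|$ independently of $N$.

We begin with some consequences of the stopping test.

**Lemma 1** *Let $V\neq0$ and $d=d(V)$.*

*(a) We have*
$$\|d+A^{-1}V\|_A\le\sigma\|d\|_A,\qquad -\langle V,d\rangle\ge(1-\sigma)\|d\|_A^2,\qquad \tfrac12M_1\|d\|\le\|V\|\le2M_2\|d\|.$$

*(b) If $V=\nabla f(x)$ and $0<\alpha\le M_1/L$, then $f(x+\alpha d)\le f(x)-\alpha(\frac12-\sigma)\|d\|_A^2$. Hence $\alpha_k\ge\tau\min(1,M_1/L)$, and $\alpha_k=1$ if $L\le M_1$.*

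*(c) There is $\gamma_0\in(0,1]$, depending only on $A$ and $\sigma$, such that $\langle V',d\rangle\le-\gamma_0\|V'\|\|d\|$ whenever $V'$ and $V$ make an angle of at most $60^\circ$ in the inner product $\langle\cdot,A^{-1}\cdot\rangle$.*

Proof. By (1), $\|d+A^{-1}V\|_A\le M_1^{-1/2}\varepsilon\|d\|\le\sigma\|d\|_A$. The rest of (a) follows from the Cauchy-Schwarz and triangle inequalities. Part (b) follows from (a) and
$$f(x+\alpha d)\le f(x)+\alpha\langle V,d\rangle+\alpha^2L\|d\|_A^2/(2M_1).$$
For (c), measure angles in $\langle\cdot,A\,\cdot\rangle$. By (a), the angle between $-d$ and $A^{-1}V$ is at most $\arcsin\sigma<30^\circ$. So the angle between $-d$ and $A^{-1}V'$ is at most $60^\circ+\arcsin\sigma<90^\circ$. ∎

The following elementary upper bounds will serve as a comparison for the examples.

**Theorem 1** *For every inner solver, $E(N)\le CN^{-1/(1+\beta)}$, where $\beta=\sigma^2/(2\nu)$. For a fixed solver, $E(N)\le C/N$.*

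Proof. Put $G_k=f(x^k)-f(x^*)$, $\Delta_k=G_k-G_{k+1}$ and $r_k=\|x^k-x^*\|_A$. We have $G_1\le L/2$ and may assume $G_N>0$. Convexity and Lemma 1(a) give
$$\langle d^k,A(x^k-x^*)\rangle\le-G_k+\sigma\|d^k\|_Ar_k\le\frac{\sigma^2\|d^k\|_A^2r_k^2}{4G_k}.$$
Since $\alpha_k\|d^k\|_A^2\le\Delta_k/\nu$ by (3), it follows that
$$r_{k+1}^2\le(1+\beta\Delta_k/G_k)\,r_k^2+\Delta_k/\nu .$$
Multiply by $G_{k+1}^\beta$, use $(1+\beta t)(1-t)^\beta\le1$ for $0\le t<1$, and sum. This gives
$$r_k^2G_k^\beta\le(r_1^2+G_1/\nu)G_1^\beta\le C. \tag{4}$$
Also $G_k\le(1+\sigma)\|d^k\|_Ar_k$. Together with (3), (4) and Lemma 1(b), this yields $\Delta_k\ge cG_k^{2+\beta}$. Hence $G_{k+1}^{-1-\beta}\ge G_k^{-1-\beta}+c$, and the first bound follows.

For a fixed solver, $\langle d^k,\bar H^{-1}(x^k-x^*)\rangle\le0$. So $\|x^k-x^*\|^2_{\bar H^{-1}}$ increases by at most $C\Delta_k$ in step $k$. Thus (4) holds with $\beta=0$ and some $C$, and the same argument applies. ∎

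We turn to the lower bounds, which rest on two observations. First, adding to a gradient some coordinates that no other gradient uses changes $VV^T$. The objective function can therefore decide which of two matrices $H_0,H_1$ the solver applies. Secondly, alternating between these matrices turns gradient components orthogonal to a subspace into motion inside that subspace. We use this motion to push the iterates away from the minimizer.

By *steering data* we mean $s\times s$ matrices $Q,Q_0,Q_1\succ0$, a unit vector $e\in R^s$, vectors $a_i,b_i\in R^s$ and a number $\omega\in(0,1]$ such that, with $H_i=H(Q_i)$ and $i=0,1$,
$$h_i:=\mathrm{tr}(H_iQ)>0,\qquad e^Ta_i=1,\qquad e^Tb_i=0,$$
$$H_0a_0+H_1a_1=e,\qquad H_0b_0+H_1b_1=-\omega e. \tag{5}$$
We let $K\ge1$ be a common bound for
$$\|A\|_2,\ \ \|A^{-1}\|_2,\ \ \|H_i\|_2,\ \ \|a_i\|,\ \ \|b_i\|,\ \ \mathrm{tr}\,Q,\ \ \mathrm{tr}\,Q_i,\ \ \|Q_i^{-1}\|_2,\ \ h_i,\ \ 1/h_i .$$

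**Lemma 2** *Every adaptive solver has steering data with $\omega=1$ and $Q\prec Q_i\preceq\frac54Q$ for $i=0,1$.*

Proof. On the segment from $Q'$ to $Q''$, the set where $H$ is a multiple of $H(Q')$ is nonempty and proper. So it has a relative boundary point $\bar Q$. Put $Q=0.9\,\bar Q$. Choose $Q_0$ in the set and $Q_1$ outside it, both so near $\bar Q$ that $Q\prec Q_i\preceq\frac54Q$. By (1), $H_0\ne0$. Thus $H_0$ is nonsingular and $H_1$ is not a multiple of it.

Let $V=[\,Q^{1/2}\mid(Q_i-Q)^{1/2}\,]$ and $V'=[\,Q^{1/2}\mid0\,]$. The cosine of their angle in $\langle\cdot,A^{-1}\cdot\rangle$ is at least $\sqrt{4/5}$. So $h_i=-\langle V',d(V)\rangle>0$ by Lemma 1(c).

Since $H_1^TH_0^{-T}$ is not a multiple of $I$, some unit vector $e$ is not an eigenvector of it. If a vector $z\ne0$ were orthogonal to both $H_0e^\perp$ and $H_1e^\perp$, then $H_0^Tz\neq0$ and $H_1^Tz$ would be multiples of $e$, and $e$ would be an eigenvector. Hence $H_0e^\perp+H_1e^\perp=R^s$. So (5) can be solved with $a_i\in e+e^\perp$ and $b_i\in e^\perp$. ∎

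The next lemma produces a path which the solver follows exactly. From now on $j(k)=\lfloor k/2\rfloor$, and the subscripts of $Q_k,H_k,h_k,a_k,b_k$ are read modulo 2.

**Lemma 3** *Fix steering data. Let $y_j,g_j,u_j$ $(j\ge1)$ and $w_k$ $(k\ge2)$ be vectors in real Hilbert spaces, and let $t_k,T>0$. Suppose that*
$$y_{j+1}=y_j-g_j+\omega u_j,\qquad \|g_{j(k)}\|\le t_k,\qquad\|u_{j(k)}\|\le t_k, \tag{6}$$
$$4K^2t_k^2I+\|w_k\|^2Q\preceq T^2t_k^2Q_k. \tag{7}$$
*Then for each $J\geq2$ there are $V_2,\dots,V_J$ and $X_2,\dots,X_{J+1}$ in $R^{s\times q}$, $q=O(J)$, such that*
$$\|X_2\|=\|y_1\|,\qquad V_kV_k^T=T^2t_k^2Q_k,\qquad X_{k+1}=X_k+d(V_k),$$
$$\langle V_k,X_l\rangle=\langle g_{j(k)},y_{j(l)}\rangle+R_{kl}-\sum_{2\le m<l}S_{km}. \tag{8}$$
*Moreover:*

*(a) $|R_{kl}|$ is at most $4K^3$ times the largest absolute inner product of one of $g_{j(k)},u_{j(k)}$ with one of $g_{j(l)},u_{j(l)}$.*

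*(b) $S_{km}=h_m\langle w_k,w_m\rangle$ for $m\ne k$, and $|S_{kk}+\langle V_k,d(V_k)\rangle|\le4K^3t_k^2$.*

*(c) $|\langle V_k,A^{-1}V_m\rangle-\langle w_k,w_m\rangle\,\mathrm{tr}(A^{-1}Q)|\le4K^3t_kt_m$ for $m\ne k$.*

Proof. Only $O(J)$ of the given vectors are used, so we may regard them as column vectors of length $O(J)$. Put
$$P_k=a_kg_{j(k)}^T+b_ku_{j(k)}^T,\qquad C_k=\big(T^2t_k^2Q_k-P_kP_k^T-\|w_k\|^2Q\big)^{1/2}.$$
We have $\|P_k\|\le2Kt_k$, so the square root exists by (7). Define
$$W_k=[\,w_k^T\otimes Q^{1/2}\mid 0\ \cdots\ C_k\ \cdots\ 0\,],\qquad V_k=[\,P_k\mid W_k\,],$$
where $C_k$ occupies $s$ columns reserved for the index $k$. Then $V_kV_k^T=T^2t_k^2Q_k$, so $d(V_k)=-H_kV_k$. For $m\ne k$ we have $W_mW_k^T=\langle w_k,w_m\rangle Q$. This gives (c), and it gives (b) with $S_{km}=\langle W_k,H_mW_m\rangle$.

Start from $X_2=[\,ey_1^T\mid0\,]$. Then $X_l=[\,Y_l\mid-\sum_{m<l}H_mW_m\,]$, where by (5) and (6)
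$$Y_{2j}=ey_j^T,\qquad Y_{2j+1}=ey_j^T-H_0P_{2j}.$$
Since $\langle P_k,ey^T\rangle=\langle g_{j(k)},y\rangle$, identity (8) holds with $R_{kl}=0$ for even $l$ and $R_{kl}=-\langle P_k,H_0P_{l-1}\rangle$ for odd $l$. Expanding the last expression gives (a). ∎

We also need to smooth a maximum of affine functions. Such smoothing, like the use of new coordinates at each step, is standard in lower bounds; see Guzmán and Nemirovski [6]. The hypothesis in (b) below is the strict form of the interpolation condition of Taylor, Hendrickx and Glineur [10].

**Lemma 4** *Let $\ell_k$ be finitely many affine functions whose gradients $v_k$ satisfy $\|v_k\|\le\lambda$, where $\lambda>0$.*

*(a) For each bounded set $\Omega$ there is $f$ satisfying (A1) with the following property. For $X\in\Omega$, the gradient $\nabla f(X)$ lies in the convex hull of those $v_k$ for which $\ell_k=\max_m\ell_m$ at some point within distance $2\lambda/L$ of $X$.*

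*(b) Suppose that points $X_l$ satisfy $\ell_l(X_l)-\ell_k(X_l)>\|v_k-v_l\|^2/(2L)$ for all $k\ne l$. Then there is $f$ satisfying (A1) which coincides with $\ell_l$ near $X_l$ for every $l$.*

Proof. Let $\phi(X)=\max\{\max_k\ell_k(X),\ \lambda\|X\|-D\}$, with $D$ so large that the last term is inactive on a ball containing all points concerned. Consider the Moreau envelope
$$\min_Z\{\phi(Z)+\tfrac L2\|X-Z\|^2\}.$$
It is convex and coercive, and its gradient is $L$-Lipschitz. Its gradient at $X$ is a subgradient of $\phi$ at the minimizing $Z$, and $\|Z-X\|\le\lambda/L$. Let $f$ be its convolution with a smooth even probability density supported in a ball of radius at most $\lambda/L$. This proves (a).

For (b), apply the construction to $\tilde\ell_k=\ell_k+\|v_k\|^2/(2L)$. At $Z=X_l-v_l/L$ we have, for $k\neq l$,
$$\tilde\ell_l(Z)-\tilde\ell_k(Z)=\ell_l(X_l)-\ell_k(X_l)-\|v_k-v_l\|^2/(2L)>0.$$
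So for $X$ near $X_l$ the minimizing point is $X-v_l/L$, and the envelope equals $\ell_l(X)$. Convolution with a sufficiently small radius preserves this. ∎

We can now prove the first lower bound. We build a polygon with geometrically growing edges, and make it a descent path by giving successive edges rapidly decreasing slopes. The latter device is familiar from the construction of convex functions with prescribed level sets; see Bolte and Pauwels [1].

**Theorem 2** *For every adaptive solver there is $p_0<1$, independent of $L$, $\nu$ and $\tau$, such that for every $L>0$*
$$E(N)\ge cN^{-p_0}\qquad(N\ge1).$$
*The examples have dimension $O(\log N)$ as $N\to\infty$.*

Proof. We may assume that $N$ is large and $L\le M_1$, so that every step size equals 1. Take the steering data of Lemma 2. The integer $J\ge4$ will be chosen at the end, and no constant depends on it.

*The polygon.* Let $1<\rho\le2$ and $\delta=1-\rho^{-2}$. In $L^2(0,\infty)$, let $\chi_j$ be the indicator function of $(0,\rho^j]$, and put
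$$y_j=\delta\sum_{m\ge j}\rho^{2(j-m)}\chi_m,\qquad g_j=\delta\chi_j,\qquad u_j=\delta y_{j+1},\qquad t_k^2=3\delta^2\rho^{j(k)}.$$
Then $0\le y_j\le1$, with $y_j=1$ on $(0,\rho^j]$, and $\int y_{j+1}=(\rho+1)\rho^j\le3\rho^j$. So every inner product of $g_{j(k)}$ or $u_{j(k)}$ with any $g_m$ or $u_m$ lies in $[0,t_k^2]$. Since $y_j=\delta\chi_j+\rho^{-2}y_{j+1}$, condition (6) holds. Furthermore,
$$0\le\langle g_{j(k)},y_{j(l)}\rangle\le t_k^2/(3\delta),\quad\text{with equality on the right for }l\ge k. \tag{9}$$

Let $\xi_k$ be orthonormal vectors and put $w_k=Tt_k(\xi_k+\xi_{k+1}+\xi_{k+2})/\sqrt3$. As $Q_k\succ Q$, condition (7) holds for large $T$, and we apply Lemma 3. It gives
$$|R_{kl}|\le4K^3t_k^2,\qquad S_{km}\ge0\quad(m\ne k),\qquad S_{k,k+1}\ge\frac{2T^2}{3K}t_k^2.$$
By Lemma 3(c), the cosine of the angle between $V_k$ and $V_{k+1}$ in $\langle\cdot,A^{-1}\cdot\rangle$ is at least $\frac23\cdot\frac45-O(T^{-2})$. Fix $T$, independently of $\rho$, so large that this angle is at most $60^\circ$ and
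$$\langle V_k,X_k-X_{k+1}\rangle\ge t_k^2,\qquad \langle V_k,X_l-X_{k+1}\rangle\le-t_k^2\quad(l\ge k+2). \tag{10}$$
The first inequality uses Lemma 1(a), and the second uses (8) and (9).

Now $|R_{kl}|+\sum_m|S_{km}|\le Ct_k^2$ with $C$ independent of $\rho$. By (8) and (9), we can fix $\rho$ near 1, and then $\Gamma\ge1$, so that
$$\langle V_k,0-X_{k+1}\rangle\le-t_k^2,\qquad|\langle V_k,X_l-X_{k+1}\rangle|\le \Gamma t_k^2\quad\text{for all }l. \tag{11}$$

*The affine pieces.* Fix $\Lambda\ge16\Gamma$ so large that $\Lambda^{-k}\|V_k\|\le1$ and $\|V_{k+1}\|/\Lambda\le\frac12\gamma_0\|V_k\|$ for all $k$. Put $\mu_k=\Lambda^{-k}t_k^2$ and $F_{J+1}=0$. For $k=J,J-1,\dots,2$ define
$$\ell_k(X)=F_{k+1}+\Lambda^{-k}\langle V_k,X-X_{k+1}\rangle,\qquad F_k=\ell_k(X_k).$$
Since $\mu_{k+1}\le2\mu_k/\Lambda$, (10) and (11) give $\mu_k\le F_k\le2\Gamma\mu_k$ and $F_{k+1}\le\mu_k/4$. On the edge $[X_k,X_{k+1}]$ with $k\le J-1$, they also give
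$$\ell_k\ge\mu_{k+1},\qquad \ell_l\le-\mu_l/2\quad(l\le k-2),\qquad \ell_l\le2\Gamma\mu_l\le\mu_{k+1}/4\quad(l\ge k+2).$$
Likewise $\ell_l(0)\le-\mu_l/2$ for every $l$.

All these functions are 1-Lipschitz. With $r=\mu_J/5$, the maximum of $0,\ell_2,\dots,\ell_J$ can therefore be attained

* within distance $r$ of the edge $[X_k,X_{k+1}]$, $k\le J-1$, only by $\ell_{k-1},\ell_k,\ell_{k+1}$;
* within distance $r$ of the vertex $X_{k+1}$, $k\le J-2$, only by $\ell_k,\ell_{k+1}$;
* within distance $r$ of the origin, only by $0$.

Let $\zeta_k$ be $\ell_k-\ell_{k+1}$ divided by the norm of its gradient. Then $\zeta_k(X_{k+1})=0$. Put $\gamma=\gamma_0/3$. By Lemma 1(c) and the choice of $\Lambda$,
$$\zeta_k(X+d(V))\le\zeta_k(X)-\gamma\|d(V)\| \tag{12}$$
for every nonzero $V$ in the convex cone generated by $V_k$ and $V_{k+1}$.

*The objective function.* Put
$$\lambda=\frac{\Lambda^{J-2}}{4N},\qquad\eta=\frac{2\lambda}L,\qquad\eta_k=(6/\gamma)^k\eta,\qquad D_k=X_{k+1}-X_k .$$
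Suppose for the moment that
$$\eta_J\le r\quad\text{and}\quad\eta_J\le\|D_k\|\ \text{ for all }k. \tag{13}$$
Apply Lemma 4(a) to $0,\lambda\ell_2,\dots,\lambda\ell_J$, with $\Omega$ the closed $r$-neighbourhood of the polygon and the origin. Then $\nabla f(0)=0$, so $x^*=0$ is a minimizer. By Lemma 1(a), steps taken from $\Omega$ have length at most $\eta$. Start at $x^1=X_2$, whose norm is at most 2.

*The iterates follow the polygon.* We claim that for $2\le k\le J-1$ there is an iterate $Z_k$ with $\|Z_k-X_k\|\le\eta_k$ and, if $k>2$, with $\zeta_{k-1}(Z_k)<-\eta$. Take $Z_2=X_2$, and suppose that $Z_k$ is given, where $k\le J-2$. By (12) and (13),
$$\zeta_k(Z_k)\ge\gamma\|D_k\|-\eta_k>\eta.$$

Consider a point $Z=Z_k+\theta D_k$ with $\theta\ge0$ and $\zeta_k(Z)>\eta$. By (12), it is within $\eta_k+\eta_k/\gamma$ of the edge $[X_k,X_{k+1}]$, and $\zeta_{k-1}(Z)<-\eta$ if $k>2$. So only $\ell_k$ attains the maximum within distance $\eta$ of $Z$. Hence $\nabla f(Z)=\lambda\Lambda^{-k}V_k$, and the step from $Z$ is $\lambda\Lambda^{-k}D_k$.

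The iterates thus move along this ray until they reach a point $Z'=Z_k+\theta'D_k$ with $0<\zeta_k(Z')\le\eta$. By (12) and (13),
$$|\theta'-1|\,\|D_k\|\le(\eta_k+\eta)/\gamma\le\|D_k\|/2. \tag{14}$$
In particular, $\|Z'-X_{k+1}\|\le\eta_k+(\eta_k+\eta)/\gamma$.

Within distance $\eta_{k+1}$ of $X_{k+1}$, the gradient lies on the segment joining $\lambda\Lambda^{-k}V_k$ and $\lambda\Lambda^{-k-1}V_{k+1}$. There the step lengths are bounded away from zero and (12) applies. So, starting from $Z'$, the iterates reach the region $\zeta_k<-\eta$ after a path of length at most $2\eta/\gamma+\eta$. They remain within $\eta_{k+1}$ of $X_{k+1}$ meanwhile, because
$$\eta_k+(\eta_k+\eta)/\gamma+2\eta/\gamma+\eta\le6\eta_k/\gamma=\eta_{k+1}.$$
The first iterate in that region serves as $Z_{k+1}$, and the claim follows.

*The error.* Take $k=J-2$. Each step along the ray equals $D_k/(4N)$, and by (14) there are at least $2N$ such steps. At least $N$ of them are taken from $x^N$ or later. Lemma 1 gives
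$$f(x^N)-f(0)\ge N\Big(\frac12-\sigma\Big)\frac{\|D_k\|_A^2}{16N^2}\ge\frac{c\,\rho^{J/2}}N .$$
Finally, $r$ and all $\|D_k\|$ are at least $c\Lambda^{-J}$. So (13) holds whenever $(6\Lambda^2/\gamma)^J\le cLN$. Taking the largest such $J$ proves the theorem, with
$$1-p_0=\frac{\log\rho}{2\log(6\Lambda^2/\gamma)}.\qquad∎$$

When the curvature may be larger, the solver can be made to switch at every iteration. The loss is then governed by the Armijo parameter.

**Theorem 3** *Suppose that the solver has steering data with constants $K$ and $\omega$, as every adaptive solver does. There are $\nu_0,L_0>0$, depending only on $K$, with the following property. Let $\nu\le\nu_0$, $L\ge L_0$ and*
$$p=\frac1{1+\nu_0\omega^2/\nu}.$$
*Then there is $c>0$ such that, for every $N$, some problem of dimension $O(N)$ satisfying (A1) and (A2) has*
$$f(x^k)-f(x^*)\ge ck^{-p},\qquad\|d^k\|\ge ck^{-(1+p)/2}\qquad(k=1,\dots,N).$$

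Proof. At first let $p\in(0,1)$ be arbitrary. Let $\kappa_j=j^p(j+1)$, and let $\chi_j\in L^2(0,\infty)$ now be the indicator function of $(0,\kappa_j]$. Put
$$z_j=\sum_{m\ge j}\frac{\chi_m}{m(m+1)},\qquad y_j=j^{1-p}z_j,\qquad g_j=\frac{\chi_j}{\kappa_j},\qquad \omega u_j=\big((j+1)^{1-p}-j^{1-p}\big)z_{j+1}.$$
Then $y_{j+1}=y_j-g_j+\omega u_j$. The function $y_j$ attains its maximum $j^{-p}$ on $(0,\kappa_j]$. Hence
$$\langle g_m,y_j\rangle\le j^{-p}=\langle g_j,y_j\rangle\quad\text{for all }m,j. \tag{15}$$
We also have
$$\|z_{j+1}\|^2=\sum_{m>j}\kappa_m\big(m^{-2}-(m+1)^{-2}\big)\le2\sum_{m>j}m^{p-2}\le\frac{2j^{p-1}}{1-p}.$$
Therefore $\omega^2\|u_j\|^2\le2(1-p)j^{-1-p}$, while $\|g_j\|^2\le j^{-1-p}$. Thus (6) holds with
$$t_k^2=\Theta\,j(k)^{-1-p},\qquad\Theta=1+2(1-p)/\omega^2 .$$
Note that $t_{k+1}\le t_k\le2t_{k+1}$.

Let $w_k=4K^2t_k(\xi_k-\xi_{k+1})$ with orthonormal $\xi_k$. Condition (7) holds for large $T$, and we apply Lemma 3 with $J=N+3$. For $3\le k\le J$ we get, whenever the indices are in range,
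$$S_{k,k-1}\le-16K^3t_k^2,\qquad|S_{k,k\pm1}|\le32K^5t_k^2,\qquad S_{km}=0\quad(|k-m|\ge2),$$
and $|R_{kl}|\le4K^3t_kt_l$. By Lemmas 1(a) and 3(b), we can fix $T$, depending only on $K$, so that also $S_{kk}\ge64K^5t_k^2$. The sum in (8) is then nonnegative for $l\ne k$, and equals $S_{k,k-1}$ for $l=k$. With (15) we obtain
$$\langle V_k,X_k\rangle\ge j(k)^{-p}+12K^3t_k^2,\qquad
\langle V_k,X_l\rangle\le j(l)^{-p}+2K^3(t_k^2+t_l^2)\quad(l\ne k). \tag{16}$$

For $3\le k\le J$ define
$$f_k=(k/2)^{-p}+8K^3t_k^2,\qquad\ell_k(X)=f_k+\langle V_k,X-X_k\rangle .$$
Since $0\le j(k)^{-p}-(k/2)^{-p}\le t_k^2$, we have $f_k\ge j(k)^{-p}+7K^3t_k^2$, and (16) gives $\ell_k(0)\le-4K^3t_k^2$. Writing $\ell_k(X_l)=\ell_k(0)+\langle V_k,X_l\rangle$ and using (16) again, we find
$$\ell_l(X_l)-\ell_k(X_l)\ge t_k^2+t_l^2\qquad(k\ne l).$$
This remains true if we add an index $*$ with $X_*=V_*=0$, $\ell_*=0$ and $t_*=0$.

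On the other hand, $\|V_k-V_l\|^2\le2KT^2(t_k^2+t_l^2)$. So Lemma 4(b) applies with $L_0=2KT^2$. It gives $f$ with minimizer $0$ and minimum value $0$, which coincides with $\ell_k$ near $X_k$.

It remains to check the line search. We have
$$f_k-f_{k+1}\ge\frac p2\big(j(k)+1\big)^{-1-p}\ge\frac{p\,t_k^2}{8\Theta},\qquad\|d(V_k)\|_A^2\le K^4T^2t_k^2 .$$
Put $\nu_0=1/(40K^4T^2)$. Then (3) holds strictly at $\alpha=1$ provided $\nu\Theta/p<5\nu_0$. For the value of $p$ in the statement,
$$\nu\Theta/p=\nu+\nu_0\omega^2+2\nu_0\le4\nu_0 .$$
Hence the method started at $x^1=X_3$ produces $x^k=X_{k+2}$ for $k\le N+1$. The norm $\|X_3\|\le\|y_1\|+\|d(V_2)\|$ is bounded independently of $N$. The two estimates now follow from $f(x^k)=f_{k+2}$ and $\|d^k\|\ge ct_{k+2}$. ∎

Theorems 1 and 3 show that, for an adaptive solver and $L\ge L_0$, the worst-case exponent lies between two constant multiples of $\nu$ as $\nu\to0$. Theorem 3 also shows that $\sum\|d^k\|^{2/(1+p)}$ has no bound that is uniform over the problems satisfying (A1) and (A2). The power $2/(1+p)$ tends to the power 2 of [13] as $\nu\to0$.

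## 4 Conjugate Gradient and Gauss-Seidel Methods

We now decide when the standard inner iterations are adaptive. Assumption (A3) remains in force.

**Theorem 4** *(a) Truncated CG is fixed if $\varepsilon=0$ or $\varepsilon\ge(M_2-M_1)/2$, and adaptive otherwise. Hence, for any $L>0$,*
$$E(N)=O(1/N)\quad\text{if and only if}\quad\varepsilon=0\ \text{ or }\ \varepsilon\ge(M_2-M_1)/2 .$$

*(b) Let $U$ be the strictly upper triangular part of $A$. Truncated Gauss-Seidel is adaptive if $0<\varepsilon<\|U\|_2$.*

Proof. (a) If $\varepsilon=0$, then $d(V)=-A^{-1}V$. In general, the first CG iterate is $d_1=-V/\bar\lambda$ with $\bar\lambda=\langle V,AV\rangle/\|V\|^2$, and
$$\frac{\|Ad_1+V\|}{\|d_1\|}=\frac{\|(A-\bar\lambda I)V\|}{\|V\|}. \tag{17}$$
This ratio is the standard deviation of a probability distribution on the spectrum of $A$, so it is at most $(M_2-M_1)/2$. If $\varepsilon\ge(M_2-M_1)/2$, the first iterate is always accepted, and the solver is fixed with $\bar H=I$.

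In the remaining case, note that (17) comes arbitrarily near both $0$ and $(M_2-M_1)/2$ as $VV^T$ ranges over the positive definite matrices. So $d_1$ is accepted for some $Q'\succ0$ and rejected for some $Q''\succ0$. The matrix $H(Q')$ is a positive multiple of $I$.

Suppose that $H(Q'')$ were a multiple of $I$. The returned direction would then lie on the line spanned by $V$, and it minimizes the QP objective over a Krylov space containing that line. It would therefore equal the rejected $d_1$, which is impossible. So the solver is adaptive. The last assertion follows from Theorems 1 and 2.

(b) The first sweep gives $d_1=-(A-U)^{-1}V$, with residual $Ud_1$. Since $U$ is singular and $\|U\|_2>\varepsilon>0$, this iterate is accepted for some $Q'\succ0$ and rejected for some $Q''\succ0$. The matrix $H(Q')=(A-U)^{-1}$ is nonsingular.

After $m$ sweeps, $d_m=(I+G+\dots+G^{m-1})d_1$, where $G=-(A-U)^{-1}U$ is singular. If the matrix in parentheses is a multiple of $I$, then it equals $I$, as we see by applying it to a null vector of $G$. In that case $d_m=d_1$. Hence $H(Q'')$ is not a multiple of $H(Q')$. ∎

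Theorem 1 used only the test (1), so its first bound holds even for errors chosen by an adversary. The next result shows that CG can attain that bound up to an absolute factor in $\beta$.

**Corollary 1** *There are absolute constants $c_1,\nu_1,L_1>0$ with the following property. Let $\varepsilon>0$, $A=\mathrm{diag}(M_1,M_1+3\varepsilon)$, $\nu\le\nu_1$ and $L\ge L_1M_1$. Then truncated CG satisfies*
$$c\,N^{-1/(1+c_1\sigma^2/\nu)}\le E(N)\le C\,N^{-1/(1+\sigma^2/(2\nu))}.$$

Proof. We first give steering data for any $A=\mathrm{diag}(M_1,M_2)$ with $0<\varepsilon<(M_2-M_1)/2$. Take $Q=Q_1=I$ and $Q_0=\mathrm{diag}(1,t)$, where $t>0$ satisfies
$$(M_2-M_1)\sqrt t/(1+t)<\varepsilon.$$
By (17), CG stops after one step for $Q_0$. For $Q_1$ it takes a second step, which is exact. Thus $H_0=I/\bar\lambda$ with $\bar\lambda\in[M_1,M_2]$, and $H_1=A^{-1}$. Put
$$\mu=\tfrac12(M_1^{-1}+M_2^{-1}),\qquad\omega=\tfrac12(M_1^{-1}-M_2^{-1}).$$
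Multiplying $A$, $\varepsilon$ and $f$ by one constant does not change the iterates, so we may assume $\bar\lambda^{-1}+\mu=1$. With $e=(1,1)^T/\sqrt2$ and $e'=(1,-1)^T/\sqrt2$, the equations (5) hold for
$$a_0=e-\bar\lambda\omega e',\qquad a_1=e,\qquad b_0=\bar\lambda\mu e',\qquad b_1=-e'.$$

If $M_2=M_1+3\varepsilon$, we can take $t=9$. The normalization and (A3) give $0.8\le M_1\le2\le M_2\le5$. So $K$ can be taken to be an absolute constant, and $\omega=3\sigma/(2M_2)\ge0.3\sigma$. Now apply Theorems 1 and 3. ∎

Finally, the lower bound for small $\nu$ does not require exactly repeated eigenvalues. For a general matrix $B$, the method is defined by writing $B$ for $A$ in the subproblem, in (1) and in (3).

**Corollary 2** *Let $0<\varepsilon<\frac12\min(M_1,M_2-M_1)$. Let $B^{(n)}$ be symmetric $n\times n$ matrices with spectrum in $[M_1,M_2]$. Suppose that the number of eigenvalues in each neighbourhood of $M_1$, and in each neighbourhood of $M_2$, tends to infinity with $n$.*

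*Then there are constants $C$ and $L$ such that, for each sufficiently small $\nu$, the following holds with some $c>0$. For every $N$ and all sufficiently large $n$, the method with $B^{(n)}$ and truncated CG has*
$$f(x^N)-f(x^*)\ge cN^{-C\nu}$$
*on some problem satisfying (A1) and (A2).*

Proof. Take the example of Theorem 3 for $A=\mathrm{diag}(M_1,M_2)$, with the steering data from the preceding proof. Its exponent is at most $C\nu$. In this example $f$ is affine near each of the first $N$ iterates. Every stopping test and every Armijo test in these iterations is decided by a strict inequality, and the CG iterates used depend continuously on the matrix. Hence a sufficiently small change of $B$ leaves the gradients unchanged and reduces $f(x^N)-f(x^*)$ by at most a factor 2.

For large $n$, the matrix $B^{(n)}$ has an invariant subspace on which, in a suitable orthonormal basis, it is such a small perturbation of $B$. Place the example on this subspace, and add $\frac L2\|\cdot\|^2$ on its orthogonal complement. The iterates remain in the subspace. ∎

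For instance, Corollary 2 applies to the tridiagonal matrices with diagonal entries $3$ and off-diagonal entries $-1$, for every $0<\varepsilon<1/2$.

The loss of the rate comes from the dependence of the inner solver on its right-hand side, since a solver can be inexact without it. For $\varepsilon>0$, choose one polynomial $\pi$ with $|1-t\pi(t)|$ sufficiently small on $[M_1,M_2]$, as a prescribed number of Chebyshev steps does. Then $d(V)=-\pi(A)V$ satisfies (1) and is fixed, so it keeps the $O(1/N)$ bound by Theorem 1. We have not determined the exact exponent for CG, and our results do not cover inner iterations started from the previous direction.
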